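# Sharp lower bounds for Hermite sieve priors in nonlinear autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sieve priors on the Hermite basis in Gaussian nonlinear autoregression, under Hellinger loss, when the coefficients lie in a Sobolev ball of smoothness $\beta>1/2$. For a Poisson number of terms, Arbel, Gayraud and Rousseau give the rate $(\log n/n)^{\beta/(2\beta+1)}$. The minimax rate turns out to be $n^{-2\beta/(4\beta+1)}$. We prove that the slower rate, logarithm included, cannot be improved by any fixed prior with a Poisson number of conditionally independent coefficients that are unimodal about zero, whatever their scales, tails and hyperpriors. The bound extends to stretched exponential laws for the number of terms, and identifies $e^{-\sqrt k}$ as the critical tail. The obstruction is not a lack of approximation power. With the Poisson law unchanged, suitably correlated Gaussian coefficients reach the minimax exponent, adaptively over any bounded range of $\beta>1/2$. The main tool is a bound, uniform in the variances, on the probability that a Gaussian Hermite series superoscillates.

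## 1 Introduction

A sieve prior draws a dimension $k$ from a law $\pi$, and then the first $k$ coefficients of a function from a law $\Pi_k$ on $\mathbb R^k$:
$$\Pi=\sum_{k\ge1}\pi(k)\Pi_k .$$
Following Zhao (2000) and Shen and Wasserman (2001), Arbel, Gayraud and Rousseau (2013), hereafter AGR, gave conditions for posterior contraction that are not tied to one model. Their recipe combines a Poisson or geometric $\pi$ with independent coefficients. Similar priors are used by Shen and Ghosal (2015), Rousseau and Szabó (2020) and Rosa (2025).

The resulting picture is that such priors lose at most logarithmic factors under losses that behave like the Kullback–Leibler divergence. Gao and Zhou (2016) and Hoffmann et al. (2015) remove these factors with block priors. AGR exhibit a polynomial loss under a loss of another kind, the pointwise one.

We show that a polynomial loss also occurs in Hellinger distance, in one of the examples of AGR. One observes a stationary chain $X^n=(X_0,\dots,X_n)$ with
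$$X_i=f_0(X_{i-1})+\xi_i,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1),\qquad f_0=\sum_{j\ge1}\theta_{0j}\psi_j .$$
Here the $\psi_j$ are the Hermite functions, and $\boldsymbol\theta_0$ belongs to
$$\Theta_\beta(L_0)=\Big\{\boldsymbol\theta:\sum_j j^{2\beta}\theta_j^2<L_0\Big\},\qquad \beta>1/2 .$$
In their Section 2.3, AGR present the rate $(\log n/n)^{\beta/(2\beta+1)}$ as optimal up to a logarithm. In this model it is not. The function $\psi_k$ has frequency of order $\sqrt k$ and is spread over an interval of length of order $\sqrt k$, whereas the data occupy a window of length of order $\sqrt{\log n}$. On that window $f_0$ has $2\beta$ derivatives, and the minimax rate is $n^{-2\beta/(4\beta+1)}$.

The role of $\sqrt k$ is known in Hermite density estimation (Belomestny et al., 2019), and minimax theory for autoregression goes back to Hoffmann (1999). We derive the minimax rate only as a benchmark. Our aim is to determine which changes to the prior can close the gap. There are three results.

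1. With a Poisson $\pi$, no choice of conditionally independent coefficients, unimodal about zero, improves on the rate of AGR (Theorem 1). Priors that depend on $n$ are covered if they put enough mass near zero.
2. Giving $\pi$ a tail close to $e^{-\sqrt k}$, and keeping independent Gaussian coefficients, yields the minimax exponent (Theorem 2).
3. Keeping the Poisson law, and correlating the Gaussian coefficients, also yields the minimax exponent, over any prescribed bounded range of $\beta$ (Theorem 3).

The third result explains why the first is not a bias computation. With very large coefficients, $k$ Hermite functions can oscillate on the data window at a frequency close to $k$ instead of $\sqrt k$. This is the phenomenon of superoscillation (Berry, 1994). Small sieves therefore do contain good approximations of $f_0$, and one must show that no choice of scales or tails gives them enough mass.

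We pass from small prior mass to small posterior mass as in Castillo (2008). Castillo et al. (2014) prove that a logarithmic factor is necessary for a hierarchical Gaussian prior. Giordano et al. (2022) prove a polynomial loss for Gaussian priors on compositional classes. Our bound concerns an ellipsoid and allows arbitrary mixing over the scales.

Section 2 contains the lower bound and Section 3 the two constructions. The main proofs are in the Appendix.

### Notations

The function $\psi_j$ is $e^{-x^2/2}$ times a polynomial of degree $j-1$, and is even or odd. With $H=-d^2/dx^2+x^2$ and $\lambda_j=2j-1$, we use the classical facts
$$H\psi_j=\lambda_j\psi_j,\qquad \|\psi_j\|_\infty\le1,\qquad |\psi_j'(0)|\le\sqrt{\lambda_j}.$$
We identify $\boldsymbol\theta$ with $f=\sum_j\theta_j\psi_j$, and write $f_{0K}$ for the sum of the first $K$ terms of $f_0$. On $\Theta_\beta(L_0)$,
$$\|f_0\|_\infty\le\|\boldsymbol\theta_0\|_1\le M_0:=\Big(L_0\sum_j j^{-2\beta}\Big)^{1/2}.$$
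Let $\varphi$ be the standard normal density. The transition densities of the chain, and hence its stationary density $p_0$, lie between $\varphi(|x|+M_0)$ and $\varphi((|x|-M_0)_+)$.

Set $w_n=\sqrt{3\log n}$ and $I_n=[-w_n,w_n]$, so that $\mathbb P_0(X_0\notin I_n)=o(1/n)$. The supremum norm on a set $I$ is $\|\cdot\|_I$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\boldsymbol\theta_0$.

We use the likelihood conditional on $X_0$. The posterior is thus proportional to $e^{\ell(f)}d\Pi(f)$, where
$$\ell(f)=\sum_{i=1}^n\Big(\xi_ih(X_{i-1})-\tfrac12h(X_{i-1})^2\Big),\qquad h=f-f_0 .$$

The squared Hellinger distance between $\mathcal N(a,1)$ and $\mathcal N(b,1)$ is within constant factors of $(a-b)^2\wedge1$. We therefore define
$$d^2(f,g)=\int\big((f-g)^2\wedge1\big)\,r,\qquad d_0^2(f,g)=\int\big((f-g)^2\wedge1\big)\,p_0,$$
where $r(x)=\frac12(\varphi(x-M_1)+\varphi(x+M_1))$ for a fixed $M_1\ge0$. Up to constants, $d$ is the loss of AGR and $d_0$ is the Hellinger distance averaged under the stationary law. The two are not equivalent, but $r/p_0\le Ce^{C|x|}$ gives
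$$d^2\le e^{C\sqrt{\log n}}\,d_0^2+C/n. \tag{1}$$

## 2 General lower bound

Let $J(k)=k^\gamma(\log k)^\rho$, where $0<\gamma\le1$, $\rho\ge0$, and $\rho\le1$ if $\gamma=1$. Define
$$\epsilon_n=\Big(\frac{(\log n)^\rho}{n}\Big)^{\beta/(2\beta+\gamma)},\qquad k_n=\lceil\epsilon_n^{-1/\beta}\rceil .$$
Then $J(k_n)\asymp n\epsilon_n^2$.

### 2.1 Assumptions

The prior may depend on $n$. We assume that the following hold for some constants $A,b>0$ and all large $n$.

**B₁ Tail of the dimension.** For all $K\ge2$, $\pi(k>K)\le Ae^{-bJ(K)}$.

**B₂ Coefficients.** For all $k\le n$, $\Pi_k\le n^{Ak}Q_k$ as measures, where $Q_k$ is a mixture of centred Gaussian laws on $\mathbb R^k$ with diagonal, possibly singular, covariance matrices.

**B₃ Mass near zero.** $\Pi(\|\boldsymbol\theta\|_1\le\epsilon_n)\ge e^{-An\epsilon_n^2}$.

**Remark 1.**

- Condition B₁ holds with $(\gamma,\rho)=(1,1)$ for a Poisson law and with $(1,0)$ for a geometric law.
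- Suppose that, given $k$ and arbitrary hyperparameters, the coefficients are independent and unimodal about zero. Then B₂ holds. Indeed, a unimodal law is a mixture of the point mass at $0$ and of uniform laws on intervals $[0,t]$ and $[-t,0]$, and these uniform laws are at most $5\,\mathcal N(0,t^2)$. This covers Gaussian, Laplace, Student, horseshoe and spike-and-slab coefficients, with any joint law for their scales.
- If such a prior does not depend on $n$, then B₃ also holds. For some $k$ and $t$, there is positive probability that the dimension is $k$ and that all the intervals above have length at most $t$. The mass in B₃ is then at least $c\epsilon_n^k$.
- Priors satisfying Condition A₅ of AGR also satisfy B₂ and B₃. Their coefficients have densities $g(\cdot/\tau_j)/\tau_j$, where $\tau_j\le\tau_0$, and $g$ is bounded below near $0$ and bounded above by a multiple of a symmetric unimodal density. Truncation to a fixed $l^1$ ball multiplies $\Pi_k$ by at most $(Ck)^k$, which B₂ allows. The component $k=1$ gives B₃.

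### 2.2 Results

We first record the benchmark.

**Proposition 1.** *For $\beta>1/2$ and $L_0>0$,*
$$\inf_{\hat f}\sup_{\boldsymbol\theta_0\in\Theta_\beta(L_0)}\mathbb E_0\,d^2(\hat f,f_0)\asymp n^{-4\beta/(4\beta+1)},$$
*and the same holds for $d_0$.*

The main result is the following.

**Theorem 1.** *Let $\beta>1/2$ and $L_0>0$, and assume* B₁–B₃. *There are $c>0$ and a sequence of parameters $\boldsymbol\theta_0=\boldsymbol\theta_0^{(n)}\in\Theta_\beta(L_0)$ such that*
$$\mathbb E_0\,\Pi\big(d(f,f_0)\wedge d_0(f,f_0)\le c\,\epsilon_n\mid X^n\big)\longrightarrow0 .$$
*The constant and the sequence depend on the prior only through $A,b,\gamma,\rho$.*

In particular, every $\gamma>1/2$ entails the loss of a power of $n$.

**Corollary 1.** *Let $\pi$ be a fixed Poisson law. Assume either Condition* A₅ *of AGR, with or without $l^1$ truncation, or that $\Pi$ is fixed and has conditionally independent coefficients unimodal about zero. Then the uniform contraction rate over $\Theta_\beta(L_0)$, in $d$ or $d_0$, is at least of order $(\log n/n)^{\beta/(2\beta+1)}$.*

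*Proof.* Combine Remark 1 and Theorem 1. ∎

The ratio of this rate to the minimax rate exceeds $n^{\beta/((2\beta+1)(4\beta+1))}$. The posterior behaves as though $f_0$ had only half of its derivatives.

**Remark 2.** For a prior on uniformly bounded functions, such as the truncated prior of AGR, including the stationary density of $X_0$ in the likelihood changes posterior probabilities by a factor of at most $1/\varphi(|X_0|+C)$. This factor is bounded in probability, so Theorem 1 holds for the full likelihood as well.

Theorem 1 rests on the next estimate. For a function of moderate size on the real axis, fast oscillation requires fast growth off the axis. The estimate says that such growth is extremely unlikely.

**Proposition 2.** *There is an absolute constant $\Lambda_0$ with the following property. Let $K\ge1$, $W\ge2$ and $\Omega\ge\max(W,\Lambda_0\sqrt K)$. Let $f=\sum_{j\le K}\tau_jZ_j\psi_j$, where the $Z_j$ are i.i.d. $\mathcal N(0,1)$ and the $\tau_j\ge0$ are arbitrary. Then the even part $F(z)=(f(z)+f(-z))/2$ satisfies*
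$$\mathbb P\Big(\|F\|_{[-W,W]}\le e^{\Omega}\ \text{ and }\ \max_{z\in\mathbb C,\,|z|\le3}|F(z)|>e^{121\Omega}\Big)\le e^{-W^2\Omega^2}.$$

**Remark 3.** The closest results we know are the overcrowding estimates for zeros of band-limited stationary Gaussian processes of Priya (2020) and Feldheim et al. (2023), which also have quadratic exponents. They concern a fixed spectral measure. Here uniformity in the $\tau_j$ is essential, because it allows arbitrary hyperpriors. The factor $W^2$ produces the sharp logarithm in Corollary 1.

## 3 Two ways to reach the minimax exponent

The upper bounds are stated for $d_0$. By (1), they hold for $d$ with an extra factor $e^{C\sqrt{\log n}}=n^{o(1)}$.

### 3.1 Changing the law of the dimension

**Theorem 2.** *Let $J$ be as in Section 2, with either $\gamma>1/2$, or $\gamma=1/2$ and $\rho\ge3/2$. Let $\pi$ be fixed, with $-\log\pi(k)\asymp J(k)$ as $k\to\infty$. Given $k$, let $\theta_j\sim\mathcal N(0,\tau_0j^{-2q})$ independently for $j\le k$, where $\tau_0>0$ and $0\le q\le(1+\gamma)/2$. Then for all $\beta>1/2$ and $L_0>0$, and for $M$ large enough,*
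$$\sup_{\boldsymbol\theta_0\in\Theta_\beta(L_0)}\mathbb E_0\,\Pi\big(d_0(f,f_0)>M\epsilon_n\mid X^n\big)\longrightarrow0 .$$

These priors satisfy B₁–B₃. Thus Theorem 1 is sharp in $d_0$ for these tails, and the following rates are exact.

| Law of $k$ | Exact uniform rate in $d_0$ |
|---|---|
| Poisson | $(\log n/n)^{\beta/(2\beta+1)}$ |
| Geometric | $n^{-\beta/(2\beta+1)}$ |
| $\pi(k)\propto\exp(-\sqrt k\,(\log k)^{3/2})$ | $((\log n)^{3/2}/n)^{2\beta/(4\beta+1)}$ |

### 3.2 Keeping the Poisson law

Fix $\beta_2>1/2$, and set $s=8(4\beta_2+1)$ and $W_k=\sqrt{s\log(k+1)}$. Let $k$ be Poisson, conditioned to be positive. Given $k$, let
$$f(x)=e^{(W_k^2-x^2)/2}\sum_{l=0}^{k-1}Z_l\,T_l(x/W_k), \tag{2}$$
where the $T_l$ are the Chebyshev polynomials and the $Z_l$ are i.i.d. $\mathcal N(0,1)$. The function (2) lies in the span of $\psi_1,\dots,\psi_k$. This is therefore a fixed sieve prior, on the same sieves as before, and each $\Pi_k$ is a centred Gaussian law.

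**Theorem 3.** *For this prior, for all $1/2<\beta\le\beta_2$ and $L_0>0$, and for $M$ large enough,*
$$\sup_{\boldsymbol\theta_0\in\Theta_\beta(L_0)}\mathbb E_0\,\Pi\Big(d_0(f,f_0)>M\big((\log n)^{3/2}/n\big)^{2\beta/(4\beta+1)}\,\Big|\, X^n\Big)\longrightarrow0 .$$

**Remark 4.** This prior satisfies B₁ with $J(k)=k\log k$, as well as B₃. Hence B₂ cannot be removed from Theorem 1. We do not know whether the polynomial loss persists for all independent coefficients, including multimodal ones that violate B₂.

## A Appendix

### A.1 Five technical lemmas

The first two lemmas adapt the standard arguments of Ghosal and van der Vaart (2007) to priors that are not uniformly bounded.

**Lemma 1.** *There are $c,C>0$, depending only on $M_0$, such that for all $u\in L^2(p_0)$ and all measurable $f:\mathbb R\to\mathbb R$,*
$$\operatorname{Var}_0\sum_{i<n}u(X_i)\le Cn\int u^2p_0,\qquad \mathbb E_0\,e^{\ell(f)/4}\le e^{-cn\,d_0^2(f,f_0)} .$$

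*Proof.* Let $\mathcal P$ be the transition operator. Bars and variances refer to $p_0$. The kernel is bounded below by $\alpha\nu$, where $\nu$ is a probability measure and $\alpha=\int\varphi(|x|+M_0)\,dx\in(0,1)$. Hence
$$\operatorname{Var}(u(X_1)\mid X_0)\ge\alpha\big(\nu u-\mathcal Pu(X_0)\big)^2 .$$
The law of total variance gives $\operatorname{Var}u\ge(1+\alpha)\operatorname{Var}\mathcal Pu$. Covariances therefore decay geometrically, which proves the first claim.

Let $g=h^2\wedge1$, $a=\alpha/5$ and $v=\mathcal Pu$. We have $e^{-g/4}\le1-ag$ and $v^2\ge\bar u^2/2-(v-\bar u)^2$. Thus
$$\int e^{-g/4}v^2p_0\le(1-a\bar g/2)\,\bar u^2+\frac{1+a}{1+5a}\operatorname{Var}u\le(1-a\bar g/2)\int u^2p_0 .$$
So $u\mapsto e^{-g/8}\mathcal Pu$ has norm at most $e^{-a\bar g/4}$ on $L^2(p_0)$. Applying this operator $n$ times to the constant $1$ gives
$$\mathbb E_0\exp\Big(-\tfrac18\sum_{i<n}h(X_i)^2\Big)\le e^{-an\bar g/4}.$$
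Successive conditioning gives $\mathbb E_0\exp\big(\ell(f)/2+\frac18\sum_{i<n}h(X_i)^2\big)=1$. Since $\bar g=d_0^2(f,f_0)$, the Cauchy–Schwarz inequality proves the second claim. ∎

Let $\mathcal H_n(\mathcal F)$ be the logarithm of the least number of $\|\cdot\|_{I_n}$-balls of radius $1/n$ that cover $\mathcal F$.

**Lemma 2.** *Let $\boldsymbol\theta_0\in\Theta_\beta(L_0)$ and $f^*$ possibly depend on $n$. Let $\eta_n\to0$ with $n\eta_n^2\to\infty$. Assume that $\|f^*-f_0\|_\infty\le M_0$, that $\|f^*-f_0\|_2\le\eta_n$, and that*
$$\Pi(\mathcal B_n)\ge e^{-C_1n\eta_n^2},\qquad \mathcal B_n=\{f:\|f-f^*\|_{I_n}\le\eta_n\}.$$

*(i) If $\Pi(\mathcal C_n)\le e^{-(C_1+5)n\eta_n^2}$, then $\mathbb E_0\Pi(\mathcal C_n\mid X^n)\to0$.*

*(ii) If $\mathcal H_n(\mathcal F_n)\le C_2n\eta_n^2$, then $\mathbb E_0\Pi(f\in\mathcal F_n,\ d_0(f,f_0)>M\eta_n\mid X^n)\to0$ for some $M=M(C_1,C_2,M_0)$.*

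*Proof.* With probability tending to one, all the $X_i$ lie in $I_n$. We work on this event. Let $h^*=f^*-f_0$, and let $\tilde h$ be the average of $(f-f_0)\mathbb 1_{I_n}$ under $\Pi(\cdot\mid\mathcal B_n)$. By Jensen's inequality,
$$\log\int e^{\ell}\,d\Pi(\cdot\mid\mathcal B_n)\ge\sum_i\xi_i\tilde h(X_{i-1})-\sum_ih^*(X_{i-1})^2-n\eta_n^2 .$$
Since $p_0\le1$, the first sum is a martingale with variance at most $4n\eta_n^2$. The second has mean at most $n\eta_n^2$ and, by Lemma 1, variance $O(n\eta_n^2)$. Hence, with probability tending to one,
$$\int e^\ell\, d\Pi\ge e^{-(C_1+4)n\eta_n^2}. \tag{3}$$
As $\mathbb E_0\int_{\mathcal C_n}e^\ell\, d\Pi=\Pi(\mathcal C_n)$, part (i) follows.

For (ii), take $f\in\mathcal F_n$ with $d_0(f,f_0)>M\eta_n$, and let $g$ be the centre of a covering ball that contains $f$. Then $d_0^2(f,g)=O(1/n)$, so $d_0(g,f_0)\ge M\eta_n/2$ for large $n$. Put $t=cM^2n\eta_n^2/2$, with $c$ from Lemma 1. Markov's inequality gives $\mathbb P_0(\ell(g)>-t)\le e^{-t/4}$. For $M$ large, a union bound shows that all such centres satisfy $\ell(g)\le-t$, with probability tending to one.

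Let $|\cdot|$ be the Euclidean norm on $\mathbb R^n$, and let $e(f)$ be the vector of residuals $X_i-f(X_{i-1})$. Then
$$2\ell(f)=|\xi|^2-|e(f)|^2,\qquad |e(f)-e(g)|\le n^{-1/2}.$$
With probability tending to one, $|\xi|^2+2t\le4n$. On that event, $\ell(g)\le-t$ implies $\ell(f)\le-t+2$. Comparison with (3) proves (ii) for $M$ large. ∎

**Lemma 3.** *Let $\omega\ge1$. Let $g$ be smooth and supported in $[-2,2]$, with $\|g^{(l)}\|_\infty\le C_l\omega^l$ for all $l\ge0$. Then $\sum_j j^{2\beta}\langle g,\psi_j\rangle^2\le C\omega^{4\beta}$, where $C$ depends only on $\beta$ and the $C_l$.*

*Proof.* For an integer $p\ge\beta$, we have $\sum_j\lambda_j^{2p}\langle g,\psi_j\rangle^2=\|H^pg\|_2^2\le C\omega^{4p}$. It remains to use $j^{2\beta}\le\omega^{4\beta}(1+\lambda_j^{2p}\omega^{-4p})$. ∎

**Lemma 4.** *Let $P$ be a real polynomial of degree at most $K$, where $K\ge1$. If $|P|\le1$ on $[-1,1]$ outside a set of measure at most $1/(20K)$, then $|P(0)|\le2$.*

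*Proof.* We use two classical inequalities (Borwein and Erdélyi, 1995, Section 5.1). By Remez's inequality, $|P|\le1$ on a subset of $[-1,1]$ of measure at least $1$ implies $\|P\|_{[-1,1]}\le8^K$. By Bernstein's inequality, a trigonometric polynomial $u$ of degree $m$ satisfies $\|u'\|_\infty\le m\|u\|_\infty$.

Let $u(t)=P(\cos t)\sin^{2K}t$, which has degree at most $3K$. Suppose that $|P(0)|>2$. Then $|u|$ attains a maximum larger than $2$ at some $t_*\in[0,\pi]$, and Remez's inequality gives $\sin t_*>8^{-1/2}>1/3$. For $|t-t_*|\le1/(6K)$ we have $\sin t\ge1/6$, and Bernstein's inequality gives $|u(t)|>1$. So $|P|>1$ on an interval of length at least $1/(18K)$, a contradiction. ∎

Next, let $y$ solve $Hy=\lambda y$ on $\mathbb C$, and let $\kappa=(|\lambda|+R^2)^{1/2}$. Gronwall's lemma, applied to $|y|+|y'|/\kappa$ along rays, gives
$$|y(z)|\le\big(|y(0)|+|y'(0)|/\kappa\big)e^{\kappa R},\qquad|z|\le R. \tag{4}$$
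Define
$$\mathcal G(k,W,R)=\Big\{e^{-x^2/2}\sum_{l<k}a_lT_l(x/W):\ \max_l|a_l|\le R\Big\}.$$

**Lemma 5.** *(i) Let $f=\sum_{j\le K}\theta_j\psi_j$, $1\le W\le\sqrt K$ and $k\ge20W\sqrt K$. There is $g\in\mathcal G(k,W,4\|\boldsymbol\theta\|_1e^{W^2/2})$ such that $\|f-g\|_{[-W,W]}\le\|\boldsymbol\theta\|_1e^{-\sqrt K}$.*

*(ii) Let $k\le n$, $W\ge1$, and let $R$ be at most a fixed power of $n$. Then $\mathcal G(k,W,R)$ is covered by $e^{Ck^2\log n}$ balls of radius $1/(2n)$ for $\|\cdot\|_{I_n}$. If $W\ge w_n$, then $e^{Ck\log n}$ balls suffice.*

*Proof.* (i) Let $P(z)=e^{z^2/2}f(z)$. By (4), for $|z|\le3W$,
$$|P(z)|\le2\|\boldsymbol\theta\|_1\exp\big(3W\sqrt{2K}+\tfrac{27}2W^2\big)\le2\|\boldsymbol\theta\|_1e^{18W\sqrt K}.$$
By Cauchy's estimates, the Taylor polynomial of $P$ of degree $k-1$ differs from $P$ on $[-W,W]$ by at most
$$3\|\boldsymbol\theta\|_1e^{18W\sqrt K}3^{-k}\le\|\boldsymbol\theta\|_1e^{-\sqrt K}.$$
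This Taylor polynomial is therefore bounded by $2\|\boldsymbol\theta\|_1e^{W^2/2}$ on $[-W,W]$. Its Chebyshev coefficients are at most twice this bound.

(ii) Place the $a_l$ on a grid. For $x\in I_n$ and $l<k$, we have $|T_l(x/W)|\le(2w_n)^k$ in all cases, and $|T_l(x/W)|\le1$ if $W\ge w_n$. ∎

### A.2 Proposition 2

We attach an effective degree $N$ to the variances. If $N$ is small, $F$ cannot grow quickly. If $N$ is large, $F$ is very unlikely to be small on $[-W,W]$. Step 1 uses a decay property that holds for all weights, in the spirit of Beckermann and Townsend (2017). Step 2 follows the interpolation method for exponential sums of Tijdeman (1971). We take $\Lambda_0=e^{70}$.

**Step 1: the effective degree.** Let $y(z,\lambda)$ solve $Hy=\lambda y$ with $y(0)=1$ and $y'(0)=0$. It is entire in both variables. With $c_j=\tau_j\psi_j(0)$,
$$F(z)=\sum_{j\le K}c_jZ_j\,y(z,\lambda_j).$$
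For a real polynomial $P$, the variable $(P(H)F)(0)=\sum_j c_jZ_jP(\lambda_j)$ has variance
$$\|P\|_*^2:=\sum_j c_j^2P(\lambda_j)^2 .$$

Let $v_i$ be the minimum of $\|P\|_*$ over monic polynomials of degree $i$. Replacing each zero by the nearest point of $[0,2K]$ does not increase any $|P(\lambda_j)|$. So some minimiser has all its zeros in $[0,2K]$. Multiplying a minimiser by $\lambda$ shows that
$$v_{i+1}\le2Kv_i. \tag{5}$$
Moreover $v_i=0$ for $i\ge K$.

Set $m=\lceil W\Omega\rceil$. Let $N$ be the smallest integer $N\ge m$ such that $v_N\le(N/W)^{2N}$. It is not random. Put $S=N/W$, so that $S\ge\Omega\ge W$ and $S^2\ge\Lambda_0^2K$.

Let $t_1,\dots,t_N\in[0,2K]$ be the zeros of a minimiser of degree $N$. Define
$$P_i(\lambda)=\prod_{l=1}^{i}(\lambda-t_l),\qquad Y_i=(P_i(H)F)(0),\qquad \mathcal M(R)=\max_{|z|\le R}|F(z)| .$$

**Step 2: a doubling inequality.** Let $G$ be entire, $t\in[0,2K]$ and $1/S\le R\le W$. Cauchy's estimate for $G''$ gives
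$$\max_{|z|\le R-1/S}|(H-t)G|\le(2S^2+W^2+2K)\max_{|z|\le R}|G|\le4S^2\max_{|z|\le R}|G| .$$
Since $N/S=W$, we can iterate this $N$ times, and obtain
$$|Y_i|\le(4S^2)^i\mathcal M(W),\qquad i\le N. \tag{6}$$

Now insert the identity
$$\frac1{\zeta-\lambda}=\sum_{i<N}\frac{P_i(\lambda)}{P_{i+1}(\zeta)}+\frac{P_N(\lambda)}{P_N(\zeta)(\zeta-\lambda)}$$
into Cauchy's formula for $y(z,\lambda_j)$ on the circle $|\zeta|=2S^2$. This circle is at distance at least $S^2$ from $[0,2K]$. On it, (4) gives
$$|y(z,\zeta)|\le\exp\big(4W\sqrt{2S^2+16W^2}\big)\le e^{17N},\qquad|z|\le4W .$$
Multiplying by $c_jZ_j$ and summing over $j$ yields
$$\mathcal M(4W)\le2e^{17N}\Big(\sum_{i<N}S^{-2i}|Y_i|+S^{-2N}\sum_j|c_jZ_jP_N(\lambda_j)|\Big).$$
The last sum is at most $v_N\|Z\|_2\le S^{2N}\|Z\|_2$. Together with (6), this gives
$$\mathcal M(4W)\le e^{19N}\big(\mathcal M(W)+\|Z\|_2\big). \tag{7}$$

**Step 3: from the interval to the plane.** Let $\mathcal E(t)$ be the maximum of $|F|$ on the filled ellipse with foci $\pm W$ and semi-axes $W\cosh t$ and $W\sinh t$. Hadamard's three circles theorem, applied to $u\mapsto F(W(u+1/u)/2)$, shows that $\log\mathcal E$ is convex on $[0,\infty)$. Moreover,
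$$\mathcal E(0)=\|F\|_{[-W,W]},\qquad\mathcal M(W)\le\mathcal E(1)\le\mathcal E(2)\le\mathcal M(4W).$$
Consider the event $E=\{\mathcal E(0)\le e^\Omega,\ \|Z\|_2\le e^N\}$. On $E$, convexity, (7) and $\Omega\le N$ give
$$\mathcal E(2)\le e^{19N}\big(e^{N/2}\mathcal E(2)^{1/2}+e^N\big),$$
and hence
$$\mathcal E(2)\le e^{40N}. \tag{8}$$
Since $K\le N^2$ and $N\ge4$, we also have
$$\mathbb P(\|Z\|_2>e^N)\le2^{K/2}\exp(-e^{2N}/4)\le\tfrac12e^{-N^2}. \tag{9}$$

**Step 4: the case $N=m$.** The ellipse with $t=3/W\le2$ contains the disc of radius $3$. On $E$, convexity and (8) give
$$\log\mathcal M(3)\le\Omega+\frac3{2W}\,40m\le121\Omega .$$
The event in the proposition is therefore contained in $\{\|Z\|_2>e^N\}$, and (9) applies.

**Step 5: the case $N>m$.** By minimality of $N$,
$$v_{N-1}>\big((N-1)/W\big)^{2(N-1)}\ge e^{-2}S^{2(N-1)}.$$
By (5), it follows that
$$v_i\ge e^{-2}S^{2i}(\Lambda_0^2/2)^{N-1-i},\qquad i<N .$$
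The vector $(Y_0,\dots,Y_{N-1})$ is Gaussian, and its covariance is the Gram matrix of $P_0,\dots,P_{N-1}$ for $\|\cdot\|_*$. Each $P_i$ is monic of degree $i$, so Gram–Schmidt orthogonalisation shows that the determinant is $\prod_{i<N}v_i^2$.

On $E$, (6) and (8) give $|Y_i|\le e^{42N}S^{2i}$ for all $i<N$. Bounding the Gaussian density by its maximum,
$$\mathbb P(E)\le\prod_{i<N}\frac{e^{42N}S^{2i}}{v_i}\le e^{42N^2+2N}\big(2/\Lambda_0^2\big)^{N(N-1)/2}\le\tfrac12e^{-N^2}.$$
Adding (9) and using $N\ge W\Omega$ completes the proof. ∎

### A.3 Theorem 1

Both $r$ and $p_0$ are at least $ce^{-x^2}$. It is therefore enough to treat the loss
$$d_*^2(f,g)=\int\big((f-g)^2\wedge1\big)e^{-x^2}dx .$$
Throughout, $n$ is large.

**Choice of the parameter.** Put $\kappa=\beta-1/2>0$. Choose $\Lambda\ge\Lambda_0$ such that $\kappa\Lambda^2\ge(A+1)(2\beta+2)$. For an integer $D$ to be fixed later, set
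$$K=Dk_n,\qquad W=\sqrt{\kappa\log K},\qquad\Omega=\Lambda\sqrt K,\qquad\omega=1000\,\Omega .$$
Then $n^{1/(2\beta+2)}\le K\le n$, and $K,W,\Omega$ satisfy the conditions of Proposition 2.

Let $\chi:\mathbb R\to[0,1]$ be smooth, even, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Define
$$f_0(x)=\delta\,\chi(x)\cos(\omega x),\qquad\delta=c_1\omega^{-2\beta}.$$
By Lemma 3, $\boldsymbol\theta_0\in\Theta_\beta(L_0)$ for a small enough $c_1\le1$. We have $\delta\asymp\epsilon_n$ and $\|f_0\|_2\le2\delta\le K^{-\beta}\le\epsilon_n$. Let
$$\mathcal C_n=\{f:d_*(f,f_0)\le\delta/200\}.$$
We claim that every $f\in\mathcal C_n$ in the span of $\psi_1,\dots,\psi_K$ satisfies both inequalities in the event of Proposition 2.

**Size on the real axis.** The subset of $[-W-1,W+1]$ on which $|f-f_0|>1$ has measure at most
$$\delta^2e^{(W+1)^2}\le K^{-2\beta+\kappa+o(1)}\le\frac1{20K},$$
because $\beta>1/2$. On the rest of this interval, $|f|\le2$.

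Fix $|x_0|\le W$. Apply Lemma 4 on $[x_0-1,x_0+1]$ to the polynomial $e^{x^2/2}f(x)$ divided by $2e^{(|x_0|+1)^2/2}$. This gives
$$|f(x_0)|\le4e^{|x_0|+1/2}\le7e^{|x_0|}.$$
So the even part $F$ of $f$ satisfies $\|F\|_{[-W,W]}\le7e^W\le e^\Omega$.

The same bound gives $|f-f_0|\le21$ on $[-1,1]$. As $f_0$ is even,
$$\|F-f_0\|_{L^2[-1,1]}\le\|f-f_0\|_{L^2[-1,1]}\le21\sqrt e\;d_*(f,f_0)\le\delta/5. \tag{10}$$

**Growth off the axis.** Suppose that $|F|\le e^{121\Omega}$ on the disc of radius $3$. Then the Taylor polynomial $P$ of $F$ of degree $\lceil122\Omega\rceil$ satisfies $\|F-P\|_{[-1,1]}\le e^{-\Omega}=o(\delta)$.

The interval $[-1,1]$ contains $\lfloor\omega/\pi\rfloor\ge318\Omega-1$ disjoint periods of $\cos(\omega x)$. On at least $190\Omega$ of them, $P$ does not change sign. Each of these contributes at least $\delta^2\pi/(2\omega)$ to $\int(P-f_0)^2$. Hence $\|P-f_0\|_{L^2[-1,1]}\ge\delta/2$, which contradicts (10). This proves the claim.

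**Prior and posterior mass.** Let $k\le K$. Apply Proposition 2 to each Gaussian component of $Q_k$, with $\tau_j=0$ for $j>k$. By B₂ and the choice of $\Lambda$,
$$\Pi_k(\mathcal C_n)\le n^{AK}\exp(-\kappa\Lambda^2K\log K)\le n^{-K}\le e^{-J(K)} .$$
With B₁, this gives $\Pi(\mathcal C_n)\le e^{-J(K)}+Ae^{-bJ(K)}$.

Now $J(K)\ge D^\gamma J(k_n)\ge cD^\gamma n\epsilon_n^2$, with $c$ independent of $D$. We can thus fix $D$ so that $\Pi(\mathcal C_n)\le e^{-(A+5)n\epsilon_n^2}$. By B₃, Lemma 2(i) applies with $f^*=0$, $\eta_n=\epsilon_n$ and $C_1=A$. Hence $\mathbb E_0\Pi(\mathcal C_n\mid X^n)\to0$. ∎

### A.4 Theorem 2

For a fixed integer $D\ge1$, let $\mathcal F_n(D)$ be the set of functions $\sum_{j\le Dk_n}\theta_j\psi_j$ with $\|\boldsymbol\theta\|_1\le n^2$. Lemma 5, with $K=Dk_n$ and $W=w_n$, gives
$$\mathcal H_n(\mathcal F_n(D))\le C_D\sqrt{k_n}\,(\log n)^{3/2}\le C_D'\,n\epsilon_n^2 .$$

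The set $\mathcal F_n(1)$ has $\Pi_{k_n}$-mass at least $1/2$. So some $\|\cdot\|_{I_n}$-ball of radius $2/n$, centred in $\mathcal F_n(1)$, has mass at least $e^{-Cn\epsilon_n^2}$. By Anderson's inequality, so does the ball centred at $0$.

By the Cameron–Martin formula and symmetry, translating this ball by $f^*=f_{0k_n}$ multiplies its mass by at least
$$\exp\Big(-\frac1{2\tau_0}\sum_{j\le k_n}j^{2q}\theta_{0j}^2\Big)\ge\exp\Big(-\frac{L_0k_n^\gamma}{2\tau_0}\Big),$$
where we used $2q-2\beta\le\gamma$. Also $\pi(k_n)\ge e^{-CJ(k_n)}$. The assumptions of Lemma 2 therefore hold with $\eta_n=\sqrt{L_0}\,\epsilon_n$ and a constant $C_1$ that does not depend on $D$.

Finally,
$$\Pi(\mathcal F_n(D)^c)\le Ce^{-cJ(Dk_n)}+2ne^{-n^2/(2\tau_0)} .$$
For $D$ large, Lemma 2(i) applies to $\mathcal F_n(D)^c$, and Lemma 2(ii) applies to $\mathcal F_n(D)$. Since $\boldsymbol\theta_0$ may depend on $n$ in that lemma, the convergence is uniform. ∎

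### A.5 Theorem 3

Let $\tilde\epsilon_n=((\log n)^{3/2}/n)^{2\beta/(4\beta+1)}$, and set
$$K=\lceil\tilde\epsilon_n^{-1/\beta}\rceil,\qquad k^*=\big\lceil20\sqrt{sK\log n}\,\big\rceil .$$
Then $k^*\log n\asymp n\tilde\epsilon_n^2$ and $k^*=n^{1/(4\beta+1)+o(1)}$. By the choice of $s$, for large $n$,
$$w_n\le W_{k^*}\le\sqrt{s\log n}\le\sqrt K .$$

By Lemma 5(i), $f^*=f_{0K}$ is within $M_0e^{-\sqrt K}$, uniformly on $I_n$, of a function (2) with $k=k^*$ and $Z_l=z_l$, where $|z_l|\le4M_0$. Changing each $z_l$ by at most $n^{-2-s/2}$ moves this function by at most $1/n$ on $I_n$. The corresponding event, including the choice $k=k^*$, has prior probability at least $e^{-Ck^*\log n}$. So the assumptions of Lemma 2 hold with $\eta_n=\sqrt{L_0}\,\tilde\epsilon_n$.

Let $\mathcal F_n$ consist of the functions (2) with $k\le Dk^*$ and $\max_l|Z_l|\le n$. Then
$$\Pi(\mathcal F_n^c)\le e^{-cDk^*\log n}+2ne^{-n^2/2},$$
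so Lemma 2(i) applies to $\mathcal F_n^c$ for a large fixed $D$.

We bound the entropy for each $k$ by Lemma 5(ii). If $W_k\ge w_n$, it is at most $CDk^*\log n$. If $W_k<w_n$, then $k\le n^{3/s}$, and it is at most $Cn^{6/s}\log n$. This is $o(n\tilde\epsilon_n^2)$, because $6/s<1/(4\beta+1)$. There are at most $n$ values of $k$, so $\mathcal H_n(\mathcal F_n)=O(n\tilde\epsilon_n^2)$. Lemma 2(ii) completes the proof. ∎

### A.6 Proposition 1

**Lower bound.** Let $\omega=\lceil n^{1/(4\beta+1)}\rceil$ and $\delta=c_1\omega^{-2\beta}$ with $c_1\le1$. Let $\phi\ne0$ be smooth and supported in $(0,1)$, with $|\phi|\le1$. By Lemma 3, the functions
$$f_\sigma(x)=\delta\sum_{l=0}^{\omega-1}\sigma_l\,\phi(\omega x-l),\qquad\sigma\in\{0,1\}^\omega,$$
belong to $\Theta_\beta(L_0)$ for small $c_1$.

The Varshamov–Gilbert lemma provides more than $2^{\omega/8}$ of them, including $0$, at mutual distance at least $c\delta$ for the semimetric $d_*$ of Section A.3. The stationary law under $f_\sigma$ is a mixture of laws $\mathcal N(a,1)$ with $|a|\le\delta$. So the Kullback–Leibler divergence of the law of $X^n$ under $f_\sigma$ from its law under $0$ is at most $(n+1)\delta^2/2\le c_1^2\omega$.

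For small $c_1$, this is below $\frac1{16}\log2^{\omega/8}$. Fano's method (Tsybakov, 2009, Theorem 2.5) then shows that any estimator has $d_*$-error at least $c\delta/2$, with probability bounded away from zero, under one of these hypotheses. Both $d$ and $d_0$ dominate a multiple of $d_*$.

**Upper bound.** The set $\Theta_\beta(L_0)$ is bounded in the usual $L^2$-Sobolev space of order $2\beta$ on $\mathbb R$ (Bongioanni and Torrea, 2006). Its restrictions to $U_l=[l,l+1)$, $l\in\mathbb Z$, therefore admit an $\eta$-net in $L^2(U_l)$ of log-cardinality at most $C\eta^{-1/(2\beta)}$, for every $\eta>0$ (Birman and Solomjak, 1967). Fix such a net with
$$\eta=\eta_l=(n\bar p_l)^{-2\beta/(4\beta+1)},\qquad\bar p_l=\sup_{x\in U_l}\varphi((|x|-M_0)_+).$$
On $U_l$, let $\hat f$ be the least squares estimator over this net, computed from the pairs with $X_{i-1}\in U_l$.

For $g$ in the net, let $g^{(l)}$ equal $g$ on $U_l$ and $f_0$ elsewhere. The estimator maximises $\ell(g^{(l)})$ over the net. Comparison with the element nearest to $f_0$ gives
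$$\mathbb E_0\,\ell(\hat f^{(l)})\ge-n\bar p_l\eta_l^2/2 .$$
On the other hand, Jensen's inequality and Lemma 1, summed over the net, give
$$\mathbb E_0\Big[\tfrac14\ell(\hat f^{(l)})+cn\,d_0^2(\hat f^{(l)},f_0)\Big]\le C\eta_l^{-1/(2\beta)} .$$
Combining the two bounds,
$$\mathbb E_0\int_{U_l}\big((\hat f-f_0)^2\wedge1\big)p_0\le C\,\bar p_l^{\,1/(4\beta+1)}\,n^{-4\beta/(4\beta+1)} .$$
The numbers $\bar p_l$ have Gaussian decay in $l$, so summing over $l$ gives the result for $d_0$. On $U_l$ we have $r/p_0\le Ce^{C|l|}$, and the series still converges with this factor. This gives the result for $d$. ∎
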